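# The Smallest Bias of Tail Index and Quantile Estimators with the Variance of the Hill Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced bias estimators of a tail index $\gamma>0$ can keep the variance $\gamma^2/k$ of the Hill estimator. We determine, up to powers of $\ln n$, the smallest worst-case bias of any estimator with this variance. The model is a Hall-type class with bounded constants, a second order parameter with $|\rho|\in[a,a']$ and a remainder $O(t^{-s})$, where $a<a'\le s\le 2a(1+s)$. With $k_*=n^{2s/(1+2s)}$ and $1\le k\le k_*/(\ln n)^K$, the answer is $k_*^{-1/2}(k/k_*)^\sigma$. The exponent $\sigma\in(a,s)$ is given by a harmonic measure, and by an arcsine formula when $a'=s$. If $\rho$ is known, or if $a'<s$ and the second order coefficient stays away from zero, $\sigma$ is replaced by $s$. Hence no way of estimating the second order parameters can uniformly match knowledge of them. The same rates hold for high quantiles in an explicit range of extreme levels. We also obtain the minimax rate for the mean tail index of up to $k_*^{1+2\sigma}$ independent samples.

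**AMS 2000 subject classification:** Primary 62G32, 62C20; Secondary 30C85.
**Keywords and phrases:** Heavy tails, high quantiles, bias reduction, lower bounds.

## 1 Introduction.

Let $X_1,\dots,X_n$ be independent random variables with distribution function (d.f.) $F$, tail $\overline F=1-F$ and tail quantile function $U(t)=F^{\leftarrow}(1-1/t)$. The tail is heavy when $U$ is regularly varying with an index $\gamma>0$. The Hill (1975) estimator of $\gamma$, based on the $k+1$ largest observations, has asymptotic variance $\gamma^2/k$. The associated Weissman (1978) estimator of $\chi_p=U(1/p)$ has relative asymptotic variance $\gamma^2\ln^2(k/(np))/k$. For models with

$$U(t)=Ct^\gamma\Big(1+\frac{\gamma\beta}{\rho}\,t^\rho+Dt^{2\rho}+o(t^{2\rho})\Big),\qquad \rho<0,\ \beta\ne0,\tag{1.1}$$

the asymptotic bias of the Hill estimator is of order $\beta(n/k)^\rho$.

Beirlant *et al.* (2008), following Caeiro *et al.* (2005) and Gomes *et al.* (2007), subtract this term, with $(\beta,\rho)$ estimated externally at a much higher level than $k$. The bias drops to a smaller order and the asymptotic variance is unchanged. Their simulations for $\rho=-1/2$ show a clear further gain when the true $(\beta,\rho)$ is inserted, and they call for better estimators of these parameters.

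This raises two questions. How small can the bias be, for each $k$, when the variance is held at $\gamma^2/k$? And can estimation of $(\beta,\rho)$ be as good as knowledge of them?

We answer both, up to powers of $\ln n$, for arbitrary estimators and for exact means and variances. We use a uniform version of (1.1), with $|\rho|\in[a,a']$ and a remainder $O(t^{-s})$, where $a<a'\le s\le2a(1+s)$. For $k$ below $k_*=n^{2s/(1+2s)}$ by a logarithmic factor, the smallest worst-case bias is

$$\Big(\frac kn\Big)^{s}\Big(\frac{k_*}{k}\Big)^{s-\sigma},\qquad a<\sigma<s.$$

The second factor disappears if $\rho$ is known. When $a'<s$, it also disappears if $|\beta|$ is bounded away from zero. It is therefore the weak second order terms that limit bias reduction.

The existing theory of reduced bias estimators gives limit laws for particular statistics at a fixed $F$; see Caeiro *et al.* (2009) and Henriques-Rodrigues *et al.* (2026). The lower bounds of Hall and Welsh (1984), Drees (2001) and Novak (2014) concern the total error. The closest work is Zhou (2026), who uses the density version of our class and stresses that $\rho$ is weakly identified near the Pareto model. For $s\le2a$, that paper obtains confidence sets of length nearly $k_*^{-1/2}$, and it measures the price of an unknown $\rho$ by constant factors. For the bias, we find that the price is a power of $k_*/k$.

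General bias-variance inequalities are due to Doss and Sethuraman (1989), Low (1995) and Derumigny and Schmidt-Hieber (2023). Polyanskiy and Wu (2019) relate such trade-offs to $\chi^2$ distances between mixtures, and evaluate them by complex analysis in other problems. Our lower bound follows this principle. It combines a Carleman formula (see Aizenberg, 1993) with moment matching as in Lepski *et al.* (1999). Our estimator uses the known device of estimating a Taylor polynomial from independent blocks (e.g. Koltchinskii and Li, 2023).

Section 2 describes the model, the exponent $\sigma$ and an external estimator. Sections 3 and 4 deal with the tail index and with high quantiles, and section 5 gives an application to several portfolios.

## 2 The model, the exponent and an external estimator

### 2.1 The model

Fix $L>0$, a compact rectangle $\Theta\subset(0,\infty)^2$ with non-empty interior, and

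$$0<a<a'\le s\le 2a(1+s),\qquad I=[a,a'].\tag{2.1}$$

The last inequality holds if $s\le2a$, and for every $s$ if $a\ge1/2$. Let $\mathcal F=\mathcal F(I,s)$ be the class of d.f.'s for which there are $(\gamma,C)\in\Theta$, $r\in I$ and $|b|\le L$ with

$$\big|\overline F(Cu^{-\gamma})-u-bu^{1+r}\big|\le Lu^{1+s},\qquad 0<u\le1.\tag{2.2}$$

Inversion gives, uniformly over $\mathcal F$,

$$U(t)=Ct^\gamma\big(1+\gamma b\,t^{-r}+O(t^{-s}+t^{-2r})\big),\tag{2.3}$$

so that $\rho=-r$ and $\beta=\rho b$. With $a'=s=2a$, each model (1.1) with $|\rho|\ge a$ lies in $\mathcal F$ for suitable $L$ and $\Theta$.

For a class $\mathcal G$, the smallest bias at level $k$ is the following infimum over all estimators $T=T(X_1,\dots,X_n)$:

$$B_n(k,\mathcal G)=\inf\Big\{\sup_{F\in\mathcal G}\big|\mathbb E_FT/\gamma-1\big|\ :\ \operatorname{Var}_FT\le\gamma^2/k\ \text{ for all }F\in\mathcal G\Big\}.$$

Throughout,

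$$\ell=\ln n,\qquad v=n^{-1/(1+2s)},\qquad k_*=nv,\qquad \delta=v^s=k_*^{-1/2}.$$

We write $x\lesssim y$ if $|x|\le Ky$, and $x\prec y$ if $|x|\le\ell^Ky$, for some constant $K$ and all large $n$. We write $x\approx y$ if $x\prec y\prec x$. Constants depend only on quantities declared fixed, and $c_0$ denotes small positive constants.

### 2.2 The exponent

Let $S=\{z\in\mathbb C:-1/2<\operatorname{Re}z<s\}$ and $\Omega=S\setminus I$. Let $h$ be the bounded continuous function on $\overline S$ that is harmonic in $\Omega$, equals $1$ on the left side of $S$, and vanishes on the right side and on $I$. Define

$$\omega=h(0),\qquad \sigma=\frac{\omega}{2(1-\omega)}.$$

The maximum principle gives

$$\frac{a-\operatorname{Re}z}{a+1/2}\le h(z)\le h_0(z):=\frac{s-\operatorname{Re}z}{s+1/2},\tag{2.4}$$

with strict inequalities at $0$. Hence $a<\sigma<s$ and, by (2.1),

$$\omega>\frac{2a}{1+2a}\ge \frac{s}{1+2s}.\tag{2.5}$$

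Suppose $a'=s$, and put $\zeta(z)=\pi(1+2z)/(2+4s)$. Then $\frac2\pi\arcsin(\sin\zeta(z)/\sin\zeta(a))$ maps $\Omega$ conformally onto $\{0<\operatorname{Re}z<1\}$, and its real part is $1-h$. In this case,

$$\sigma=\frac{\pi}{4\arcsin\big(\sin\zeta(0)/\sin\zeta(a)\big)}-\frac12 .\tag{2.6}$$

The function $\Phi$ below is built like a Chebyshev polynomial, with $h$ in place of the Green function.

**Proposition 2.1.** *There is $\lambda_0>0$ such that, for each $\lambda\in\Lambda:=\{0,\lambda_0,2\lambda_0,\dots\}$, some analytic function $P$ on $\Omega$ satisfies $|P|=e^{\lambda h}$ and $P(0)=e^{\lambda\omega}$. The function $\Phi=(P+1/P)/2$ extends to a bounded analytic function on $-1-a<\operatorname{Re}z<2s+1/2$, real on the real axis, with $\Phi(0)\ge e^{\lambda\omega}/2$. If $\lambda\lesssim\ell$, then*

1. *$\Phi(z)\lesssim e^{\lambda}$ for $|\operatorname{Re}z+1/2|\le1/\ell$;*
2. *$\Phi(z)\lesssim e^{\lambda\omega}$ for $|z|\le1/\ell$;*
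3. *$\Phi(z)\lesssim1$ for $|\operatorname{Re}z-s|\le1/\ell$;*
4. *$\Phi(z)\lesssim1$ for $\operatorname{dist}(z,I)\le\ell^{-2}$.*

*Proof.* The domain $\Omega$ is at most doubly connected, so the conjugate function $\tilde h$, normalized by $\tilde h(0)=0$, has at most one basic period. Choose $\lambda_0$ so that $\lambda_0$ times this period lies in $2\pi\mathbb Z$, and put $P=e^{\lambda(h+i\tilde h)}$. By symmetry, $P(\bar z)=\overline{P(z)}$. By the reflection principle, $P$ continues across every open straight piece of the boundary.

The values of $P$ on the two edges of the slit are conjugate and have modulus one, so they are reciprocal. Thus $\Phi$ is continuous, hence analytic, across $(a,a')$. It is real on the right side of $S$, and extends by $\Phi(2s-\bar z)=\overline{\Phi(z)}$. The end points of $I$ are removable singularities, since $\Phi$ is bounded. Across the left side we use $P(-1-\bar z)=e^{2\lambda}/\overline{P(z)}$.

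On $\overline S$ we have $|\Phi|\le e^{\lambda h}$. Items 1 and 3 follow from (2.4) and the reflections, and item 2 from the smoothness of $h$ at $0$. By the maximum principle, $h$ is at most a multiple of the Green function of $\mathbb C\setminus I$ with pole at infinity. That function is $O(\operatorname{dist}(z,I)^{1/2})$, which gives item 4. □

### 2.3 External estimation of the parameters

Take $m=\lfloor n/J\rfloor$ observations, with $J$ fixed, and let $N_j$ be the fraction of them above $e^j$. For $\vartheta=(\gamma,C,r,b)\in\Theta\times I\times[-L,L]$, define $H_\vartheta$ by $H_\vartheta(Cu^{-\gamma})=u+bu^{1+r}$. Call $\vartheta$ *compatible* if

$$|N_j-H_\vartheta(e^j)|\le v\delta\ell\quad\text{for all integers $j$ with }e^j\ge Cv^{-\gamma}.$$

Let $\tilde\vartheta=(\tilde\gamma,\tilde C,\tilde r,\tilde b)$ be any compatible value, or a fixed value if there is none. The sequence $(N_j)_{j\ge0}$ takes countably many values, so this choice is measurable.

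**Proposition 2.2.** *Put $\eta=bv^r$ and $\tilde\eta=\tilde bv^{\tilde r}$. Uniformly over $\mathcal F$, outside an event of probability at most $e^{-c_0\ell^2}$,*

$$|\tilde\gamma-\gamma|+|\ln(\tilde C/C)|+|\tilde\eta-\eta|+|\eta|\,|\tilde r-r|\prec\delta.\tag{2.7}$$

*Proof.* For the true $\vartheta$ and the relevant $j$, we have $\mathbb EN_j\lesssim v$ and $|\mathbb EN_j-H_\vartheta(e^j)|\le Lv\delta$. Apply Bernstein's inequality for $j\le\ell^2$, and bound the probability that some observation exceeds $e^{\ell^2}$. This shows that $\vartheta$ is compatible outside an event of the stated size.

Suppose that it is, and let $j_0$ be the first integer with $e^{j_0}\ge\max(Cv^{-\gamma},\tilde Cv^{-\tilde\gamma})$. Then

$$H_\vartheta(e^{j_0+i})/v=A_1y_1^i+A_2y_2^i,$$

where $y_1=e^{-1/\gamma}$, $y_2=y_1^{1+r}$, $A_1=(e^{j_0}/C)^{-1/\gamma}/v\le1$ and $A_2=\eta A_1^{1+r}=o(1)$. The same holds with tildes.

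Consider the signed measure with masses $A_1,A_2,-\tilde A_1,-\tilde A_2$ at $y_1,y_2,\tilde y_1,\tilde y_2$. Its moments of orders $0$ to $3$ are at most $2\delta\ell$ in absolute value. One of $A_1,\tilde A_1$ is bounded below by the choice of $j_0$, and then so is the other, by the moment of order zero.

If $y_1\ge\tilde y_1$, integrating $(y-\tilde y_1)(y-y_2)(y-\tilde y_2)$ gives $y_1-\tilde y_1\lesssim\delta\ell$. The other case is symmetric. Integrating $(y-y_2)(y-\tilde y_2)$, $1$ and $y$, in turn, gives the same bound for $A_1-\tilde A_1$, $A_2-\tilde A_2$ and $A_2(y_2-\tilde y_2)$. Since $\ln C=j_0+\gamma\ln(A_1v)$ and $\eta=A_2A_1^{-1-r}$, (2.7) follows. □

The estimator $\tilde r$ need not be consistent. Its error is controlled only after multiplication by $\eta$, and this will suffice.

## 3 The smallest bias in tail index estimation

**Theorem 3.1.** *Under (2.1), there is $K$ such that, uniformly for $1\le k\le k_*\ell^{-K}$,*

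$$B_n(k,\mathcal F)\approx k_*^{-1/2}\,(k/k_*)^{\sigma}.$$

*The lower bound holds even if the variance is constrained only at one Pareto d.f. with $(\gamma,C)$ interior to $\Theta$.*

The two bounds are proved in subsections 3.1 and 3.2.

### 3.1 The lower bound

Fix $(\gamma_0,C_0)$ interior to $\Theta$. For a function $g$ on $(0,1]$ such that $ug(u)$ is absolutely continuous and vanishes at $0$ and $1$, put

$$\dot g=(ug)',\qquad \|g\|^2=n\int_0^1|\dot g|^2\,du.$$

If $g$ is real and $\dot g\ge-1$, define $F_g$ by $\overline F_g(C_0u^{-\gamma_0})=u(1+g(u))$. Thus $F_0$ is a Pareto d.f., under which the $V_i=(X_i/C_0)^{-1/\gamma_0}$ are uniform. The likelihood ratio of the sample is

$$\mathcal L_g=\prod_{i=1}^n(1+\dot g(V_i))=1+\sum_{j\ge1}Z_j(g),$$

where $Z_j(g)$ is the $j$-th elementary symmetric polynomial in the $\dot g(V_i)$. Write $\|\cdot\|_0$ for the $L^2$ norm under $F_0$. The $Z_j(g)$ are orthogonal, and $\|Z_j(g)\|_0^2\le\|g\|^{2j}/j!$.

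Call a real function $q$ of this kind *admissible* if it vanishes on $[v,1]$ and

$$|\dot q|\le\tfrac12,\qquad \|q\|\le1,\qquad |q(u)|\le\delta(u/v)^a,\qquad |q(u)-bu^r|\le Lu^s$$

for some $|b|\le L$ and $r\in I$. Then $F_q\in\mathcal F$, with tail index $\gamma_0$, and $\tau q$ is admissible for $|\tau|\le1$.

The next result says that a change of tail index can be imitated by a signed mixture of such d.f.'s.

**Proposition 3.1.** *Let $\lambda\in\Lambda$, $\lambda\lesssim\ell$, and put*

$$t=\delta e^{-\lambda\omega}\ell^{-3},\qquad w=(t\ell^2)^{1/s},\qquad g_*(u)=\big((u/w)^t-1\big)1_{\{u\le w\}}.$$

*For large $n$, $F_*:=F_{g_*}$ lies in $\mathcal F$ and has tail index $\gamma_0/(1+t)$. There is a signed measure $\nu$ on the admissible functions, with total mass $0$ and total variation at most $1$, such that*

$$\mathcal D:=\mathcal L_{g_*}-1-\int\mathcal L_q\,d\nu(q)\quad\text{satisfies}\quad\|\mathcal D\|_0\le e^{-\lambda}/\ell .\tag{3.1}$$

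*Proof.* Note that $w=o(v)$ and $\ln(1/w)\lesssim\ell$. Put $u'=u(u/w)^t$. Then $C_0u^{-\gamma_0}=C_1(u')^{-\gamma_1}$, where $\gamma_1=\gamma_0/(1+t)$ and $C_1=C_0w^{-t\gamma_1}\to C_0$. The tail of $F_*$ equals $u'$ for $u\le w$. For $u>w$ it equals $u$, and

$$0\le u'-u\le u't\ln(u/w)\le\frac{t}{sw^s}\,(u')^{1+s}.\tag{3.2}$$

Since $t/w^s=\ell^{-2}$, $F_*$ satisfies (2.2) with $b=0$.

*Step 1: admissible functions.* Let $\kappa(x)=\min\{1,(2-2x)_+\}$ and $\varphi_z(u)=(u/v)^z\kappa(u/v)$. Then $|\dot\varphi_z|\le(3+|z|)(u/v)^{\operatorname{Re}z}1_{\{u\le v\}}$, so

$$\|\varphi_z\|\le(3+|z|)\,\delta^{-1}(1+2\operatorname{Re}z)^{-1/2}.\tag{3.3}$$

If $z\in I$ or $\operatorname{Re}z=s$, and $|\xi|=1$, the function

$$q=c_0\,\delta\operatorname{Re}(\xi\varphi_z)/(3+|z|)\tag{3.4}$$

is admissible. Only the last condition needs comment. If $\operatorname{Re}z=s$, then $|q|\le c_0u^s$. If $z=r\in I$, then $q=bu^r\kappa(u/v)$ with $|b|\le c_0v^{s-r}$. This differs from $bu^r$ only for $u\ge v/2$, and by at most $c_02^su^s$.

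Next, write

$$g_*=(v/w)^t\varphi_t-\varphi_0+g_1,\qquad g_1(u)=-\big((u/w)^t-1\big)\kappa(u/v)1_{\{u>w\}}.$$

Here $g_1\lesssim t\ln_+(u/w)\lesssim\ell^{-2}u^s$ and $\dot g_1\lesssim t\ell\,1_{\{u\le v\}}$. Hence $c_0\ell^2g_1$ is admissible, with $b=0$.

*Step 2: a Carleman formula.* With $P$ from Proposition 2.1, let

$$Q(z)=e^{z^2}\frac{P(0)}{P(z)},\qquad R(z)=Q(z)\Big(\frac{(v/w)^t}{Q(t)(z-t)}-\frac1z\Big).$$

The residue theorem on $\Omega'=\Omega\cap\{\operatorname{Re}z>-1/2+1/\ell\}$ gives

$$(v/w)^t\varphi_t-\varphi_0=\frac1{2\pi i}\int_{\partial\Omega'}\varphi_z\,R(z)\,dz,$$

where both edges of the slit are included. The same identity holds for $\dot\varphi_z$.

Both $Q(t)$ and $(v/w)^t$ equal $1+O(t\ell)$. Therefore, on $\partial\Omega'$,

$$R(z)\lesssim t\ell\,e^{\lambda(\omega-h(z))}e^{-(\operatorname{Im}z)^2}=\delta\ell^{-2}e^{-\lambda h(z)}e^{-(\operatorname{Im}z)^2}.$$

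Take real parts. The slit and the right side contribute a mixture of functions (3.4) with total weight $O(\ell^{-2})$. On the left side, $e^{-\lambda h}\lesssim e^{-\lambda}$ by (2.4), and (3.3) applies. Including $g_1$ in the mixture, we obtain

$$g_*=\int q\,d\pi(q)+g_2,\qquad\|g_2\|\lesssim\ell^{-3/2}e^{-\lambda},\tag{3.5}$$

where $\pi$ is a positive measure of mass $O(\ell^{-2})$ on the admissible functions.

*Step 3: removal of the nonlinear terms.* Let $M=\lceil\ell\rceil$. Bernstein's inequality for polynomials states that $|f'(0)|\le M\max_{[-1,1]}|f|$ when $\deg f\le M$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[-1,1]$, of total variation at most $M$, with $\int f\,d\mu=f'(0)$ for all these $f$. For admissible $q$,

$$\Big\|\int\mathcal L_{\tau q}\,d\mu(\tau)-Z_1(q)\Big\|_0\le M\Big(\sum_{j>M}\frac1{j!}\Big)^{1/2},$$

which is smaller than any power of $1/n$.

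Let $\nu$ be the image of $\pi\otimes\mu$ under $(q,\tau)\mapsto\tau q$. It has mass zero and total variation $O(1/\ell)$. By (3.5) and the linearity of $Z_1$, $\mathcal D$ equals $Z_1(g_2)+\sum_{j\ge2}Z_j(g_*)$, up to the error just bounded. Finally, by (2.5),

$$\|g_*\|^2=\frac{nwt^2}{1+2t}\le\frac wv\Big(\frac t\delta\Big)^2\le\ell^{-6}e^{-\lambda\omega(2+1/s)}\le\ell^{-6}e^{-\lambda}.$$

The sum over $j\ge2$ has norm at most $\|g_*\|^2$, and (3.1) follows. □

*Proof of the lower bound in Theorem 3.1.* Let $\lambda$ be the smallest element of $\Lambda$ with

$$e^{\lambda(1-\omega)}\ge\ell^4(k_*/k)^{1/2}.\tag{3.6}$$

Then $t\approx\delta(k/k_*)^\sigma$ and $e^{-\lambda}/\sqrt k\le t/\ell$. Since $\mathcal D$ has mean zero under $F_0$, the Cauchy–Schwarz inequality gives

$$\Big|\mathbb E_{F_*}T-\mathbb E_{F_0}T-\int\mathbb E_{F_q}T\,d\nu(q)\Big|\le(k\operatorname{Var}_{F_0}T)^{1/2}\,\frac{t}{\ell^2}.\tag{3.7}$$

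Let $T$ have relative bias at most $B$ on $\mathcal F$, and let $\operatorname{Var}_{F_0}T\le\gamma_0^2/k$. The left side is at least $\gamma_0(t/(1+t)-3B)$ and the right side is $o(t)$. Hence $B\ge t/4$ for large $n$. □

**Remark 3.1.** Excluding $b=0$, as in (1.1), does not affect the bound. Run the proof with $L/2$, and add $\varepsilon u^{1+r}\kappa(u)$ to the tail $\overline F(Cu^{-\gamma})$ of each d.f. used that has $b=0$. For fixed $n$, the likelihood ratios converge uniformly as $\varepsilon\to0$, so the bias and variance constraints pass to the limit.

### 3.2 An estimator attaining the bound

**Proposition 3.2.** *For $\lambda\in\Lambda$ with $\delta e^{\lambda(1-\omega)}\le1$, there is an estimator $T$ such that, uniformly over $\mathcal F$,*

$$\mathbb ET-\gamma\prec\Delta:=\delta e^{-\lambda\omega},\qquad \mathbb E(T-\gamma)^2\prec\Sigma^2:=\delta^2e^{2\lambda(1-\omega)}.$$

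*Proof.* The assumption gives $\lambda\lesssim\ell$ and $\Delta\ge\delta^{1+2s}=n^{-s}$. Fix an integer $J\ge1+2s$, so that $\delta^J\le\Delta$. Split the sample into $J$ blocks of size $m$, and compute $\tilde\vartheta$ from the first. Until the last paragraph of the proof, we condition on this block and assume (2.7).

*Step 1: standardization.* Let $W=(X/\tilde C)^{-1/\tilde\gamma}/v$, with $W=\infty$ if $X\le0$. Put

$$d=\tilde\gamma/\gamma-1,\quad c=(C/\tilde C)^{1/\gamma}v^d,\quad z_1=r+d(1+r),\quad z_2=s+d(1+s).$$

Then $|d|+|c-1|\prec\delta$. Inequality (2.2) holds for all $u>0$ with $L+1$ in place of $L$. Taking $u=vcy^{1+d}$, we get for all $y>0$

$$\mathbb P(W<y)/v=cy^{1+d}+\eta c^{1+r}y^{1+z_1}+O(\delta y^{1+z_2}),\qquad \mathbb P(W<y)\lesssim vy^{1+d}.\tag{3.8}$$

*Step 2: two linear statistics.* Let

$$f(z)=e^{z^2}(1-z/\tilde r)^J\,\Phi(z)/\Phi(0).$$

Let $\Pi$ be the Taylor polynomial of degree $J-1$ of $1/f$ at $0$, and put $f_j(z)=z^j\Pi(z)f(z)$ for $j=0,1$. By item 2 of Proposition 2.1 and the Schwarz lemma, $|f-1|\le1/2$ for $|z|\le c_0/\ell$. Cauchy's estimates then show that the coefficients of $\Pi$ are $\prec1$, and that $f_j(d)-d^j\prec\delta^J$.

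Define the real functions

$$\psi_j(y)=\frac1{2\pi i}\int_{\operatorname{Re}z=x}\frac{f_j(z)}{1+z}\,y^{-1-z}\,dz,\qquad\psi_j(\infty)=0.$$

They do not depend on $x\in(-1,2s+1/2)$. For $z$ in this interval, Mellin inversion gives $-\int_0^\infty\psi_j'(y)y^{1+z}dy=f_j(z)$. Taking $x=-1/2\pm1/\ell$ and $x=s\pm1/\ell$, and using items 1 and 3, we obtain

$$\psi_j(y)\prec e^{\lambda(1-\omega)}y^{-1/2}e^{-|\ln y|/\ell},\qquad \psi_j'(y)\prec e^{-\lambda\omega}y^{-2-s}e^{-|\ln y|/\ell}.\tag{3.9}$$

From each remaining block form $S_j=(mv)^{-1}\sum_i\psi_j(W_i)$. Since $\mathbb E\psi_j(W)=-\int\psi_j'(y)\mathbb P(W<y)\,dy$, (3.8) gives

$$\mathbb ES_j=cf_j(d)+\eta c^{1+r}f_j(z_1)+O\Big(\delta\int_0^\infty|\psi_j'(y)|y^{1+z_2}dy\Big).$$

The last term is $\prec\Delta$ by (3.9), because $|z_2-s|\le1/(2\ell)$. By item 4 and (2.7),

$$\eta f_j(z_1)\prec|\eta|\,|z_1-\tilde r|\,e^{-\lambda\omega}\prec\Delta.\tag{3.10}$$

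Integration by parts and the second part of (3.8) give $\mathbb E\,W^{-1}e^{-2|\ln W|/\ell}\lesssim v\ell$. With (3.9), we conclude that

$$\mathbb ES_j-cd^j\prec\Delta,\qquad\operatorname{Var}S_j\prec\Sigma^2.\tag{3.11}$$

*Step 3: the estimator.* We have $\gamma=\Gamma(c-1,cd)$, where

$$\Gamma(\xi_0,\xi_1)=\tilde\gamma\,\frac{1+\xi_0}{1+\xi_0+\xi_1}.$$

Let $\Gamma_J$ be its Taylor polynomial at $0$ of total degree $J-1$. Define $T_0$ by replacing each monomial $\xi_0^i\xi_1^j$ in $\Gamma_J$ with a product of $i$ copies of $S_0-1$ and $j$ copies of $S_1$, all from distinct blocks.

By independence, $\mathbb ET_0=\Gamma_J(\mathbb ES_0-1,\mathbb ES_1)$, so (3.11) gives $\mathbb ET_0-\gamma\prec\Delta+\delta^J\le2\Delta$. Every factor has second moment $\prec\Sigma^2$, and $\delta\le\Sigma\le1$. Hence $\mathbb E(T_0-\gamma)^2\prec\Sigma^2$.

Finally, let $T$ be the point of $[-n^s,n^s]$ nearest to $T_0$. Then $|T-\gamma|\le|T_0-\gamma|$ and $|T-T_0|\le n^{-s}T_0^2$, so both conditional bounds hold for $T$. The event on which (2.7) fails contributes $O(n^{2s}e^{-c_0\ell^2})$ to the unconditional moments, which is negligible. □

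*Proof of the upper bound in Theorem 3.1.* Proposition 3.2 gives $\operatorname{Var}T\le\gamma^2\ell^{K}\Sigma^2$ for some $K\ge0$. For $k\le k_*\ell^{-K}$, take the largest $\lambda\in\Lambda$ with $\ell^K\Sigma^2\le1/k$. Then $\Sigma\le1$ and $\Delta\approx\delta(k/k_*)^\sigma$. □

### 3.3 Models in which the shape second order parameter is known or estimable

**Theorem 3.2.** *Assume (2.1), and let $\mathcal G$ be the subclass of $\mathcal F$ defined by one of the following conditions:*

*(i) $r$ equals a fixed element of $I$;*

*(ii) $|b|\ge b_0$, where $0<b_0\le\min\{L,1/(2+2s)\}$ is fixed and $a'<s$.*

*Then there is $K$ such that $B_n(k,\mathcal G)\approx(k/n)^s$, uniformly for $1\le k\le k_*\ell^{-K}$. The lower bound holds even for a suitable known pair $(b,r)$.*

*Proof.* For the upper bound, repeat subsection 3.2 with $\Phi(z)=\exp\{\lambda(s-z)/(s+1/2)\}$ and with $h_0(0)=2s/(1+2s)$ in place of $\omega$. This replaces $\sigma$ by $s$, and $\delta(k/k_*)^s=(k/n)^s$.

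Items 1–3 of Proposition 2.1 remain true, and item 4 was used only in (3.10). We now have $f_j(z_1)\prec|z_1-\tilde r|^J$. In case (i), restrict $\tilde\vartheta$ to $\tilde r=r$, so that $z_1-\tilde r\prec\delta$. In case (ii), (2.7) gives $z_1-\tilde r\prec v^{s-a'}$. In both cases $\eta f_j(z_1)\prec n^{-s}\le\Delta$ for a large fixed $J$.

For the lower bound we use two d.f.'s, in the manner of Hall and Welsh (1984). With $b_0$ as in (ii), let $G(u)=u-b_0u^{1+r}$, so that $1/2\le G'\le1$ on $(0,1]$. Put $w=k/(n\ell^4)$, $t=c_0w^s$ and $u'=u(u/w)^t$. Define

$$\overline F_{(0)}(C_0u^{-\gamma_0})=G(u),\qquad \overline F_{(1)}(C_0u^{-\gamma_0})=G(\min\{u,u'\}),\qquad0<u\le1,$$

with the remaining mass at $C_0/2$. By (3.2), both lie in $\mathcal G$, with the same $r$ and $b=-b_0$. Their tail indices are $\gamma_0$ and $\gamma_0/(1+t)$.

In the variable $u$, their densities differ by $O(t(1+\ln(w/u)))$ on $(0,w)$ and agree elsewhere. The $\chi^2$ distance between the samples is thus $O(nwt^2)$, and

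$$\mathbb E_{F_{(1)}}T-\mathbb E_{F_{(0)}}T\lesssim(k\operatorname{Var}_{F_{(0)}}T)^{1/2}\,t/\ell^2.\tag{3.12}$$

The bias at one of them is therefore at least a multiple of $t\approx(k/n)^s$. □

The gap between Theorems 3.1 and 3.2 persists when the remainder is tied to $\rho$, as in (1.1). Let $\mathcal H$ be defined by (2.2) with $r\in[a,2a]$ and with $Lu^{1+2r}$ on the right side.

**Corollary 3.1.** *Let $k=n^\alpha$, with $0\le\alpha<4a/(1+4a)$ fixed. If $r$ is known, a bias $\prec(k/n)^{2r}\le(k/n)^{2a}$ is attainable in $\mathcal H$ with variance at most $\gamma^2/k$. However, for some $\varepsilon_0>0$ and all large $n$,*

$$B_n(k,\mathcal H)\ge n^{\varepsilon_0}(k/n)^{2a}.$$

*Proof.* The first claim is Theorem 3.2(i) with $I=[r,2r]$ and $s=2r$. For the second, take $I=[a,a+\varepsilon]$ and $s=2a+2\varepsilon$. For small $\varepsilon$, (2.1) holds and $\mathcal F(I,s)\subset\mathcal H$.

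Let $\mathfrak g$ be the Green function of the strip $-1/2<\operatorname{Re}z<2a$. The potential $\varepsilon^{-1}\int_I\mathfrak g(z,r)\,dr$ is harmonic off $I$ and vanishes on the sides of this strip. It is $O(\ln(1/\varepsilon))$ on $I$ and at least $c_0$ at $0$. The function $h_0-h$ is non-negative, harmonic off $I$, and at least $c_0$ on $I$. These constants do not depend on $\varepsilon$. The maximum principle gives $h_0(0)-\omega\ge c_0/\ln(1/\varepsilon)$, and hence $s-\sigma\ge c_0/\ln(1/\varepsilon)$.

By Theorem 3.1, $B_n(k,\mathcal H)$ is at least, up to a power of $\ell$,

$$(k/n)^s(k_*/k)^{s-\sigma}\ge(k/n)^{2a}\,n^{-2\varepsilon+(s-\sigma)(4a/(1+4a)-\alpha)}.$$

The last exponent is positive for small $\varepsilon$. □

## 4 The smallest bias in quantile estimation

### 4.1 Matching bounds for high quantiles

Let $B_n^\chi(k,p,\mathcal G)$ be the infimum of $\sup_{F\in\mathcal G}|\mathbb E_FT/\chi_p-1|$ over all estimators with

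$$\operatorname{Var}_F(T/\chi_p)\le\frac{\gamma^2}{k}\ln^2\frac{k}{np}\qquad\text{for all }F\in\mathcal G.$$

**Theorem 4.1.** *Assume (2.1) and fix $\varepsilon>0$. There is $K$ such that, uniformly for $1\le k\le k_*\ell^{-K}$ and*

$$n^{-1/\varepsilon}\le p\le\frac1{\varepsilon n},\qquad\Big(\frac{np}{k_*}\Big)^a\le n^{-\varepsilon}\Big(\frac k{k_*}\Big)^\sigma,\tag{4.1}$$

*we have $B_n^\chi(k,p,\mathcal F)\approx k_*^{-1/2}(k/k_*)^\sigma$. For the classes of Theorem 3.2 the same holds with $s$ in place of $\sigma$, both in (4.1) and in the conclusion.*

*Proof.* Put $\delta_p=\delta(p/v)^a$. By (4.1), $\delta_p$ is at most $n^{-\varepsilon}$ times the claimed rate. Also $np/k\le n^{-\varepsilon/a}$, so $\ln(k/(np))$ is of exact order $\ell$.

*Lower bound.* Take $\lambda$ as in (3.6). For admissible $q$, solving $u(1+q(u))=p$ gives

$$\chi_p(F_q)/\chi_p(F_0)=1+O(\delta_p)=1+o(t).$$

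Since $p^s\le\delta_p=o(w^s)$, we have $p=o(w)$, and

$$\chi_p(F_*)/\chi_p(F_0)=(p/w)^{\gamma_0t/(1+t)}\le1-t$$

for large $n$. Apply (3.7) to $T/\chi_p(F_0)$. The right side is $O(t/\ell)$. If $B$ bounds the relative bias, the left side is at least $t-o(t)-4B$. Hence $B\ge t/5$.

For the classes of Theorem 3.2, use (3.12) in the same way. Again $p=o(w)$, and the ratio of the two quantiles is $(G^{-1}(p)/w)^{\gamma_0t/(1+t)}$, with $G^{-1}(p)\le2p$.

*Upper bound.* Since $p\lesssim v^{1+2s}$, (2.1) gives $p^{2a}\lesssim\delta_p$. Thus, by (2.3),

$$\chi_p=Cp^{-\gamma}\big(1+\gamma bp^r+O(\delta_p)\big).$$

In the notation of subsection 3.2, $Cp^{-\gamma}=\tilde Cv^{-\tilde\gamma}(cv/p)^\gamma$. As $bp^r=\eta(p/v)^r$, (2.7) gives $\gamma bp^r-\tilde\gamma\tilde bp^{\tilde r}\prec\delta_p$. Consequently $\chi_p$ equals $\Gamma^\chi(c-1,cd)$, up to a relative error $\prec\delta_p$, where

$$\Gamma^\chi(\xi_0,\xi_1)=\tilde Cv^{-\tilde\gamma}\big(1+\tilde\gamma\tilde bp^{\tilde r}\big)\Big(\frac{(1+\xi_0)v}{p}\Big)^{\Gamma(\xi_0,\xi_1)}.$$

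The middle factor is a direct second order correction, in the spirit of Matthys *et al.* (2004).

The function $\Gamma^\chi/\chi_p$ is analytic and $O(1)$ for $|\xi_0|,|\xi_1|\le1/\ell$, so its derivatives up to order $J$ are $\prec1$ on half this polydisc. Repeat Step 3 of the proof of Proposition 3.2 with $\Gamma^\chi$ in place of $\Gamma$. Truncate at $\pm n^s\sup_{\mathcal F}\chi_p$, which is bounded by a power of $n$. The relative bias is then $\prec\Delta+\delta_p$, and the relative mean squared error is $\prec\Sigma^2$. Choose $\lambda$ as in the proofs of Theorems 3.1 and 3.2. □

### 4.2 Some general comments

1. For $|\rho|\in[1,2]$ and $s=2$, (2.6) gives $\sigma\simeq1.504$. Take $k=n^{2/3}$, the optimal order for the Hill estimator when $\rho=-1$. Its asymptotic bias is then of order $n^{-1/3}$. At the same variance, and up to logarithms, the smallest worst-case bias is $n^{-0.6005\ldots}$, against $n^{-2/3}$ for known $\rho$.

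2. The least favourable d.f.'s have $\sqrt{k_*}\,|\beta|(n/k_*)^\rho=O(1)$. Their second order term is too weak to reveal $\rho$, yet at levels $k\ll k_*$ it can be far larger than $(k/n)^s$. Asymptotics at a fixed $F$ do not see these models.

3. The powers of $\ln n$ are not optimized. Corollary 3.1 proves a polynomial gap for $\mathcal H$ but does not identify its exponent, and we make no claim for quantiles outside (4.1). Our estimators use the constants of the class and are meant to prove attainability. Their finite sample behavior has not been studied.

## 5 An application to several portfolios

A bias far below the standard deviation matters once estimates are averaged. Suppose that $N$ independent portfolios each provide $n$ claims, with d.f.'s $F_1,\dots,F_N\in\mathcal F$, and that we want the mean $\bar\gamma$ of their tail indices. For the pooling of Hill and Weissman estimators, see Daouia *et al.* (2021).

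**Theorem 5.1.** *Under (2.1), uniformly for $1\le N\le k_*^{1+2\sigma}$,*

$$\inf_T\ \sup_{F_1,\dots,F_N\in\mathcal F}\big(\mathbb E(T-\bar\gamma)^2\big)^{1/2}\approx n^{-s/(1+2s)}\,N^{-\omega/2},$$

*where $T$ may use all $nN$ observations.*

*Proof.* Take the largest $\lambda\in\Lambda$ with $e^{2\lambda}\le N$. Since $1+2\sigma=1/(1-\omega)$, we have $\Sigma\le1$. The average of the $N$ estimators from Proposition 3.2 has root mean squared error $\prec\Delta+\Sigma/\sqrt N\lesssim\delta N^{-\omega/2}$.

For the lower bound, apply Proposition 3.1 with the smallest $\lambda\in\Lambda$ such that $e^{2\lambda}\ge N$. Regard $\nu$ as a measure on d.f.'s. Its positive and negative parts $\nu_\pm$ have a common mass $m_0\le1/2$. With $[F]$ the point mass at $F$, draw the $F_j$ independently from one of

$$\pi_0=\frac{2[F_0]+\nu_+}{2+m_0},\qquad\pi_1=\frac{[F_0]+[F_*]+\nu_-}{2+m_0}.$$

For one portfolio, the two mixture likelihood ratios differ by $\mathcal D/(2+m_0)$, and the first is at least $4/5$. By (3.1), their $\chi^2$ distance is at most $1/(N\ell^2)$. The total variation distance between the laws of all the data therefore tends to zero.

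Under $\pi_0$, $\bar\gamma=\gamma_0$. Under $\pi_1$, the fraction of the $F_j$ equal to $F_*$ has mean at least $2/5$, so it is at least $1/5$ with probability at least $1/4$. On that event $\bar\gamma\le\gamma_0-2x$, where $x=\gamma_0t/(10(1+t))$.

If $T\le\gamma_0-x$ has probability at least $1/10$ under $\pi_0$, then $T$ errs by at least $x$ with that probability. Otherwise it errs by at least $x$ with probability at least $3/20-o(1)$ under $\pi_1$. Since $x\approx\delta N^{-\omega/2}$, the result follows. □

If the portfolios lie in one of the classes of Theorem 3.2, the same average attains $(nN)^{-s/(1+2s)}$ up to logarithms, the rate for a single sample of size $nN$. Because $\omega/2<s/(1+2s)$, weak second order terms with unknown shape cost a power of $N$ in the total error.

## References

[1] Aizenberg, L. (1993). *Carleman's Formulas in Complex Analysis.* Kluwer.

[2] Beirlant, J., Figueiredo, F., Gomes, M. I. and Vandewalle, B. (2008). Improved reduced-bias tail index and quantile estimators. *J. Statist. Planning and Inference* **138**, 1851-1870.

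[3] Caeiro, F., Gomes, M. I. and Henriques-Rodrigues, L. (2009). Reduced-bias tail index estimators under a third-order framework. *Comm. Statist. Theory Methods* **38**, 1019-1040.

[4] Caeiro, F., Gomes, M. I. and Pestana, D. (2005). Direct reduction of bias of the classical Hill estimator. *Revstat* **3**, 113-136.

[5] Daouia, A., Padoan, S. A. and Stupfler, G. (2021). Optimal pooling and distributed inference for the tail index and extreme quantiles. arXiv:2111.03173.

[6] Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* **51**, 1510-1533.

[7] Doss, H. and Sethuraman, J. (1989). The price of bias reduction when there is no unbiased estimate. *Ann. Statist.* **17**, 440-442.

[8] Drees, H. (2001). Minimax risk bounds in extreme value theory. *Ann. Statist.* **29**, 266-294.

[9] Gomes, M. I., Martins, M. J. and Neves, M. (2007). Improving second order reduced bias extreme value index estimation. *Revstat* **5**, 177-207.

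[10] Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* **12**, 1079-1084.

[11] Henriques-Rodrigues, L., Caeiro, F. and Gomes, M. I. (2026). Nonlinear reduced-bias extreme value index estimators: a comparative study. arXiv:2610.34308.

[12] Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.* **3**, 1163-1174.

[13] Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

[14] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221-253.

[15] Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* **23**, 824-835.

[16] Matthys, G., Delafosse, E., Guillou, A. and Beirlant, J. (2004). Estimating catastrophic quantile levels for heavy-tailed distributions. *Insurance: Mathematics and Economics* **34**, 517-537.

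[17] Novak, S. Y. (2014). Lower bounds to the accuracy of inference on heavy tails. *Bernoulli* **20**, 979-989.

[18] Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[19] Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *J. Amer. Statist. Assoc.* **73**, 812-815.

[20] Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.
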